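# ADAPTIVE CLASSIFICATION OF HIGH-DIMENSIONAL DATA COSTS EXACTLY ONE TRAINING VECTOR

Claude

*Autonomous unpublished manuscript*

We determine what it costs not to know the model when classifying high-dimensional data from small samples. Suppose the data components are independent, with unknown and heterogeneous distributions, and let any $M$ classifiers be given. We construct a single classifier, using one more training vector, that is accurate whenever one of the $M$ has sufficiently small error $\delta$. The candidates are treated as black boxes. Their number may be exponential in $\log(1/\delta)/\Lambda$, where $\Lambda$ bounds the log-likelihood ratios of individual components. This order cannot be improved, and the additional vector cannot be dispensed with. The method recombines three data vectors, component by component, and so extracts far more than one bit from a single held-out vector. As a consequence, a simple counting rule, given one more vector, succeeds wherever any thresholded classifier that knows the marginal distributions, but not their order, is sufficiently accurate. That rule also tolerates weak dependence.

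**1. Introduction.** When dimension is large and training samples are tiny, the best classifier depends on things that are rarely known. These include the tail weights of the marginal distributions, their variation from one component to another, and the size, number and pattern of the differences between the populations. Without this knowledge one must choose among many classifiers. The usual means of choosing, which is to hold out data, appears to be unavailable: a held-out vector is classified either correctly or incorrectly, and so seems to supply one bit of information.

Chan and Hall [5] confronted this difficulty for nearest-neighbor methods. They reduced the data to zeros and ones, and gave a rule for choosing the threshold that needs only one vector from each population. They argued that, in a sparse location model, the resulting robustness costs nothing, and that their classification boundary can be optimal even when the marginals are known. Their work raises a question that is not tied to any one method or model. How much better can a classifier be if it is told the model?

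We shall show that the advantage is exactly one training vector. Let $\mathcal E_{m,n}(\Theta)$ be the minimax error over a class $\Theta$ of models, for training samples of sizes $m$ and $n$. If the components are independent, and their log-likelihood ratios are of order at most $\Lambda$, then for arbitrary classes $\Theta_1,\ldots,\Theta_M$,

$$(1.1)\qquad \mathcal E_{m,n+1}(\Theta_1\cup\cdots\cup\Theta_M)\le 20M\Big\{\max_i\mathcal E_{m,n}(\Theta_i)\Big\}^{1/(420\Lambda)}.$$

The bound does not involve the dimension $p$, and requires no moment, smoothness or sparsity conditions. In sparse problems $\Lambda$ is usually of order $\log p$, and errors inside the classification boundary are typically of size $\exp(-p^c)$. One vector then suffices to choose among $\exp(p^{c'})$ classes, for any $c'<c$. On the other hand, for each $m$ and $n$ there are two sparse location classes, each with error at most $\exp(-p^c)$, for which $\mathcal E_{m,n}(\Theta_1\cup\Theta_2)\to\frac12$. This example also amends the optimality claim in [5], and identifies the problem for which the boundary found there is exact.

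Earlier results on adaptation concern particular models. Ingster, Pouet and Tsybakov [13] obtained the sharp boundary for fixed sample size when the noise is Gaussian and one population is known to have zero mean. Donoho and Jin [9] treated threshold choice for Gaussian features and growing samples. Distribution-free detection of sparse effects has been studied by Arias-Castro and Wang [2], Huang [12] and Stoepker, Castro and Arias-Castro [17], using a symmetric or common null distribution, or a growing number of replicates. With one training vector per population, Shahrivari and Zlatanov [16] proved consistency when the averaged marginals differ, and Bleakley and Ramdas [4] showed that chance can always be beaten. Acharya et al. [1] competed with all symmetric classifiers of independent and identically distributed sequences, at a polynomial cost in sequence length.

General selection methods are of two kinds. Data splitting applies to arbitrary classifiers, but needs of order $\log M$ held-out vectors; see Devroye, Györfi and Lugosi [7]. Birgé's [3] method can work from one vector, but it selects among distributions, and in a sparse problem there is at least one distribution for each placement of the signal. We know of no earlier way of selecting among arbitrary classifiers with a bounded number of held-out vectors.

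Our construction adapts the sequential coupling of Marton [14], which was made algorithmic, in a related form, by Etesami, Mahloujifar and Mahmoody [10]. It was suggested by the theorem of Dinur, Friedgut and Regev [8] that large independent sets in powers of a triangle are governed by a few coordinates, and by the "it ain't over till it's over" theorem of Mossel, O'Donnell and Oleszkiewicz [15]. Our proofs use none of these results.

## 2. Methodology.

2.1. *Recombination.* We observe independent $p$-vectors $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_{n+1}$ from the $X$ and $Y$ populations, where $n\ge1$, and a further independent vector $Z$ from one of the two. An *$(m,n)$-classifier* is any rule, possibly randomized, that assigns $Z$ using $m$ training vectors from $X$ and $n$ from $Y$. We write $\operatorname{err}(C)$ for the larger of the two error rates of a classifier $C$.

Fix an $(m,n)$-classifier $C$. If it is randomized, draw its random input once and for all. We shall use $C$ to test the hypothesis $H_Y$ that $Z$ is from $Y$. Under $H_Y$, if the components are independent, the values $Y_n^{(k)},Y_{n+1}^{(k)},Z^{(k)}$ may be permuted separately for each $k$ without changing the distribution of the data. Call the $6^p$ resulting arrays *recombinations*.

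For each $k$, put the three values in random order, as $V_k(1),V_k(2),V_k(3)$. Let $J_k$ be the label that $Z^{(k)}$ receives, and put $J=(J_1,\ldots,J_p)$. Call $u,w\in\{1,2,3\}^p$ *neighbors* if $u_k\ne w_k$ for every $k$. A pair of neighbors specifies a run of $C$. The values $V_k(u_k)$ are left out, the values $V_k(w_k)$ form the vector to be classified, and the remaining values take the place of $Y_n$. Put $f(u,w)=1$ if $C$ then answers $Y$, and $f(u,w)=0$ otherwise. The function $f$ does not involve $J$.

Let $I$ be a random neighbor of $J$. If $Z$ is from $X$ and $C$ is accurate, then with high probability $f(J,I)=1$ and $f(I,J)=0$. This is not enough to reject $H_Y$. When $C$ looks at only one component, the same behavior can occur by chance with probability $\frac13$. We therefore choose the neighbor more carefully.

2.2. *A test built from an arbitrary classifier.* Given an integer $t\ge1$, put

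$$R=\lceil e^{107t}\rceil,\qquad Q=\lceil 2p(t+\log 6p)\rceil .$$

Say that $u$ *passes the screen* if $f(u,w)=1$ for each of $R$ independent, uniformly chosen neighbors $w$ of $u$. Fresh neighbors are drawn at each screening. Construct neighbors $U$ and $W$ by carrying out the following two operations for $k=1,\ldots,p$.

(2.1) Complete $(U_1,\ldots,U_{k-1})$ uniformly at random to a vector in $\{1,2,3\}^p$, and screen it. Repeat until $Q$ completions have passed. Let $b_k(i)$ be the proportion of these whose $k$th label is $i$, and put $\omega_k=\max_ib_k(i)-\min_ib_k(i)$.

(2.2) If $\omega_k\le\frac14$, call the step *light*. Put $W_k=J_k$ and, with $i$ and $j$ denoting the other two labels, take $U_k=i$ with probability $\frac12+b_k(i)-b_k(j)$. If $\omega_k>\frac14$, call the step *heavy*. Draw $U_k$ from $b_k$, and draw $W_k$ uniformly from the other two labels.

Define $S=\sum_k\omega_k^2$. The test based on $(C,t)$ is as follows:

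(2.3) Reject $H_Y$ if $J$ passes the screen and, in addition, either more than $pQe^{2t}$ completions are needed in all (in which case the construction is stopped), or $S>26t$, or $f(U,W)=0$.

The test evaluates $C$ at most a constant multiple of $p^2\log(2p)e^{110t}$ times.

2.3. *Empirical choice among classifiers.* Given $(m,n)$-classifiers $C_1,\ldots,C_M$ and $\varepsilon\in(0,1)$, put $t=\lceil\log(4M/\varepsilon)\rceil$. Our $(m,n+1)$-classifier is:

(2.4) Assign $Z$ to $X$ if at least one of the tests based on $(C_i,t)$ rejects $H_Y$, and to $Y$ otherwise.

The number of evaluations is polynomial in $p$, $M$ and $1/\varepsilon$. If $m\ge1$, the additional vector could equally well be taken from $X$.

With an additional vector from each population, $\varepsilon$ need not be chosen and the list of classifiers may be infinite. Give $C_i$ a weight $q_i>0$, where $\sum_iq_i\le1$. Let $P_Y$ be the infimum of $e^{-t}/q_i$ over pairs $(C_i,t)$ whose tests reject $H_Y$. Define $P_X$ similarly, with the populations interchanged. Then:

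(2.5) Assign $Z$ to $Y$ if $P_Y>P_X$, and to $X$ otherwise.

2.4. *A thresholded classifier.* If the competitors work with thresholded data, they need not be run at all. Put $d=m+n+2$, and form the $d$-vectors

$$D_k=(X_1^{(k)},\ldots,X_m^{(k)},Y_1^{(k)},\ldots,Y_{n+1}^{(k)},Z^{(k)}).$$

A *box* $B$ is a product of $d$ intervals, and $B'$ is obtained from $B$ by exchanging its last two sides. Let $N(B)$ be the number of $k$ with $D_k\in B$, and define

$$T=\sup_B|N(B)^{1/2}-N(B')^{1/2}|.$$

Given a critical value $z_p$, the classifier is:

(2.6) Assign $Z$ to $X$ if $T>z_p$, and to $Y$ otherwise.

For fixed $d$ it can be computed in polynomial time. Like the statistic in [5], $T$ is a standardized difference of counts. Related scans have been used to detect asymmetry by Compton and Valiant [6].

2.5. *Discussion.* The test (2.3) rests on a dichotomy. If few vectors pass the screen, then the fact that $J$ passes is already strong evidence against $H_Y$. If many pass, then under $H_Y$ the construction steers $U$ into the passing set, at a small cost $S$, and so makes $C$ answer $Y$.

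When $Z$ is from $X$, this steering cannot succeed. At light steps the vector being classified is still $Z$, and only the allocation of two exchangeable values has been biased. Heavy steps do tamper with $Z$, but there are at most $16S$ of them. An accurate classifier withstands both changes, and answers $X$.

We have not tried to optimize constants, and (2.3) is not offered as a practical algorithm in its present form. Its role is to establish what is possible, and to justify simple rules such as (2.6).

## 3. Theoretical properties.

3.1. *Summary.* Section 3.2 gives our conditions. Section 3.3 shows that one additional vector suffices for arbitrary classifiers. Section 3.4 treats (2.6) and dependent components. Section 3.5 shows that the additional vector is necessary, and that the form of (1.1) cannot be improved. Proofs are in Section 4.

3.2. *Relationship between marginal distributions of $X$ and $Y$.* Let $F_k$ and $G_k$ be the distributions of $X^{(k)}$ and $Y^{(k)}$. Our conditions are:

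(3.1) The components of $X$ are independent, and so are those of $Y$.

(3.2) For some $L\ge1$ and $\eta\ge0$, $\sum_k(F_k+G_k)\{x:(dF_k/dG_k)(x)\notin[L^{-1},L]\}\le\eta$.

Here $dF_k/dG_k\in[0,\infty]$ is the ratio of densities with respect to $F_k+G_k$. Put

$$\Lambda=\log(3L^2)>1 .$$

Condition (3.2) limits the information in any one component. It places no restriction on components for which $F_k=G_k$. For Student's $t$, normal or Subbotin marginals, with shifts of the order considered in [5], it holds with $\Lambda=O(\log p)$ and $\eta\le p^{-1}$.

It can fail when a support has a finite endpoint, as in the exponential and Pareto cases. For these we give an alternative. Let $\operatorname{err}_j(C)$ be the larger, over the two origins of $Z$, of the probability that $C$ can be made to err by altering the data in at most $j$ components.

3.3. *Case of independent components.* The first two theorems are nonasymptotic, and hold for all $m$, $n\ge1$ and $p$.

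THEOREM 1. *If (3.1) holds, then for any $(m,n)$-classifier $C$ and any integer $t\ge1$, the test (2.3) has the following properties.*

(a) *If $Z$ is from $Y$, it rejects with probability at most $4e^{-t}$. Moreover, for every fixed data array, its rejection probability averaged over all recombinations is at most $4e^{-t}$.*

(b) *If $Z$ is from $X$ and (3.2) holds, it fails to reject with probability at most*
$$2\eta+2e^{208\Lambda t}\operatorname{err}(C)^{1/2}.$$

(c) *If $Z$ is from $X$ then, whatever the marginal distributions, it fails to reject with probability at most $3e^{107t}\operatorname{err}_{416t}(C)^{1/2}$.*

Part (a) does not require $C$ to be accurate. This is why poor candidates do no harm.

THEOREM 2. *Assume (3.1) and (3.2), and let $\varepsilon\in(0,1)$.*

(a) *If $\operatorname{err}(C_i)\le(\varepsilon/20M)^{420\Lambda}$ for at least one $i$, then both error rates of (2.4) are at most $\varepsilon+2\eta$.*

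(b) *If $m\ge1$, and $\operatorname{err}(C_i)\le(\varepsilon q_i/20)^{420\Lambda}$ for at least one $i$, then both error rates of (2.5) are at most $2\varepsilon+2\eta$.*

Neither rule requires knowledge of $\Lambda$. Recall that $\mathcal E_{m,n}(\Theta)=\inf_C\sup_\Theta\operatorname{err}(C)$, the infimum being over $(m,n)$-classifiers.

COROLLARY 1. *If every model in $\Theta_1,\ldots,\Theta_M$ satisfies (3.1) and (3.2), then (1.1) holds with $2\eta$ added to its right-hand side.*

To illustrate, suppose the pairs $(F_k,G_k)$ take at most $A$ distinct values, drawn from a list of $A'$ candidates. An oracle is told which values occur, and how often, but not where. There are at most $M=\{A'(p+1)\}^A$ things that it could be told. Suppose that $A\log(A'p)$ and $\Lambda$ are $p^{o(1)}$, and that $\eta\to0$. Then (2.4), with $\varepsilon=p^{-1}$, is consistent whenever the oracle achieves error $\exp(-p^c)$ for some $c>0$. This holds whatever form the oracle's classifier takes.

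Part (b) needs no rate at all. Take any countable collection of classifier sequences, for instance all those that can be written as programs. If $L$ is bounded and $\eta=0$, the single rule (2.5) is consistent along every sequence of models for which some member of the collection is consistent.

3.4. *Case of dependent components.* Theorems 1 and 2 do not require components to be real-valued, and so they apply to known independent blocks.

They also apply when the populations are Markov chains on a countable state space, with unknown, inhomogeneous transition probabilities. Cut $Y_n$, $Y_{n+1}$ and $Z$ after each index at which all three agree, and treat the pieces as components. Replace $2\eta$ by the probability that some piece has a likelihood ratio, given the preceding state, outside $[L^{-1},L]$. If all initial and transition probabilities are bounded away from zero, then with probability $1-O(p^{-1})$ every piece has length $O(\log p)$, so we may take $\Lambda=O(\log p)$. We do not know whether these two theorems extend to general mixing sequences.

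The rule (2.6) does extend. Call an $(m,n)$-classifier *$K$-level* if, for some partition of the line into $K$ intervals, it uses only the interval in which each data value lies. Consider the model with independent components and marginals $F_k,G_k$. Let $\delta_K$ be the infimum, over $K$-level classifiers, of the largest error under any ordering of the components.

Thus the competitor knows all the marginals, chooses its thresholds accordingly, and may process the thresholded data in any way. Examples include the zero–one nearest-neighbor rule of [5] at any fixed threshold, higher criticism on a grid, and the Bayes rule for randomly ordered, thresholded data.

Let $\lambda(B)=EN(B)$ when $Z$ is from $X$, and put

$$\Delta=\sup_B|\lambda(B)^{1/2}-\lambda(B')^{1/2}|.$$

This quantity depends only on the marginals. Let $\gamma(\ell)$ be the absolute regularity coefficient at lag $\ell$. That is, $\gamma(\ell)$ is the supremum, over $k$ and both populations, of the total variation distance between the joint law of the components with indices at most $k$ and those with indices at least $k+\ell$, and the product of the laws of these two groups.

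THEOREM 3. *Let $m$ and $n$ be fixed, $p\ge2$ and $K\le p$.*

(a) *If (3.2) holds with $\eta\le\frac1{48}$, then for a constant $c_d$ depending only on $d$,*
$$(3.3)\qquad\log(1/\delta_K)\le c_d\,\Lambda K^d(\Delta^2+\log p).$$
*Without (3.2), if a $K$-level classifier has $\operatorname{err}_j\le e^{-j}$ under every ordering of the independent model, then $j\le c_dK^d(\Delta^2+\log p)$.*

(b) *If $p\gamma(\ell_p)\to0$ for integers $1\le\ell_p\le p$; if $z_p^2/(\ell_p\log p)\to\infty$; and if $\Delta/z_p\to\infty$; then both error rates of (2.6) converge to zero.*

*In particular, under (3.2) with $\eta\le\frac1{48}$, the condition on $\Delta$ in (b) holds whenever $\log(1/\delta_K)/(\Lambda K^dz_p^2)\to\infty$.*

We may take $z_p=\xi_p(\log p)^{1/2}$ under independence, and $z_p=\xi_p\log p$ under geometric mixing, where $\xi_p$ diverges slowly. These are the two choices made in [5]. If $K$, $\Lambda$ and $z_p$ are $p^{o(1)}$, then (2.6) is consistent whenever $\delta_K\le\exp(-p^c)$. Hence, for arbitrarily heterogeneous marginals, $\Delta$ locates the boundary for thresholded classification to within one training vector.

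3.5. *Classification boundaries.* Let $\beta\in(\frac12,1)$, $r\in(0,1)$ and $s=\lceil p^{1-\beta}\rceil$. Define $a_p$ by $\frac12e^{-a_p}=p^{-r}$. In the two classes below, all components are independent with density $\frac12e^{-|x|}$, apart from a shift in $s$ unknown positions.

In $\Theta^+_r$, $s$ components of $Y$ are increased by $a_p$. In $\Theta^-_r$, $s$ components of $X$ are decreased by $a_p$. In both classes $Y$ is distributed as $X$ plus a sparse, nonnegative vector, and (3.2) holds with $L=p^r$ and $\eta=0$.

THEOREM 4. *Let $m,n\ge1$ be fixed.*

(a) *If $(n+1)r<2\beta-1$, then $\mathcal E_{m,n}(\Theta_r^+)\to\frac12$. If $(n+1)r>2\beta-1$, then $\mathcal E_{m,n}(\Theta_r^+)\le\exp(-p^c)$ for some $c>0$ and all large $p$. The same holds for $\Theta_r^-$, with $m+1$ in place of $n+1$.*

(b) *$\mathcal E_{m,n}(\Theta_r^+\cup\Theta_{r'}^-)$ converges to $\frac12$ if $\max(nr,mr')<2\beta-1$, and to zero if $\min(nr,mr')>2\beta-1$.*

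Choose $r$ and $r'$ so that $nr<2\beta-1<(n+1)r$ and $mr'<2\beta-1<(m+1)r'$. Each class is then easy, but their union is impossible. By Corollary 1, one more vector from either population makes the union easy too.

When $m=n=1$, part (a) gives the boundary $r=\beta-\frac12$. Therefore $r=2\beta-1$ is not optimal for known Laplace marginals, contrary to a statement in Section 3.4 of [5]. The reason, seen in the Gaussian case by [13], is that $Z$ itself helps to locate the signal. Part (b) shows that $r=2\beta-1$ is the exact boundary when it is not known which population carries the unusual values.

Our last result shows that, for fixed sample sizes, the dependence on $\Lambda$ in Theorem 2 is of the right order. This remains so if any fixed number of additional vectors is allowed.

THEOREM 5. *Let $s,D\ge1$ be integers, let $L\ge16$, and put $\delta=e^{-s\Lambda/10}$. There are $M\le\delta^{-21D/\Lambda}$ models satisfying (3.1) and (3.2) with $\eta=0$, each admitting a classifier with error at most $\delta$, that have the following property. Every classifier using $D$ vectors in all has error at least $\frac14$ in one of the models, and error at least $\frac12\delta^{14D/\Lambda}$ in one of any two of them.*

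## 4. Technical arguments.

4.1. *Preliminaries.* Let $\mathcal G$ be generated by the values $V_k(i)$, the vectors $X_1,\ldots,X_m,Y_1,\ldots,Y_{n-1}$, and the random input of $C$. Given $\mathcal G$, the function $f$ is fixed. Let $I_k$ be the label of $Y_{n+1}^{(k)}$. The joint density of the data factorizes over $k$, and each factor is symmetric in $Y_n^{(k)}$ and $Y_{n+1}^{(k)}$. Therefore:

(4.1) Given $\mathcal G$, the $J_k$ are independent, with distributions $\nu_k$, say. Given $\mathcal G$ and $J$, the vector $I$ is a uniformly distributed neighbor of $J$.

(4.2) If $Z$ is from $Y$, each $\nu_k$ is uniform. If $Z$ is from $X$, then $\nu_k(i)$ is proportional to $(dF_k/dG_k)\{V_k(i)\}$ whenever these three ratios are finite and positive.

These facts also hold for the Markov chains of Section 3.4. The probability of a triple of paths factorizes over the pieces, and permuting the paths within a piece leaves the cuts unchanged. The proof of Theorem 1 uses nothing else about dependence.

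We shall apply the following lemma to the construction (2.1)–(2.2), conditionally on $\mathcal G$.

LEMMA 1. *Let $P$ and $P'$ be two laws for a process generated in $p$ steps. At step $k$, $b_k$ is generated first, by the same rule under both laws. A further draw is then made, whose conditional law under $P$ has density $\psi_k$ with respect to that under $P'$. If $c>0$ and $E_P(\psi_k\mid\text{past},b_k)\le\exp(c\omega_k^2)$ for all $k$, then for every event $A$,*
$$P(A,\ S\le26t)\le e^{13ct}P'(A)^{1/2}.$$

PROOF. Put $\psi=\prod_k\psi_k=dP/dP'$. Successive conditioning gives $E_P(\psi e^{-cS})\le1$. Hence
$$E_{P'}(\psi^2;\,S\le26t)=E_P(\psi;\,S\le26t)\le e^{26ct}.$$
Now apply the Cauchy–Schwarz inequality to $E_{P'}(\psi;\,A,\ S\le26t)$. □

We also need a form of Chernoff's bound. If $N$ is a sum of independent indicators, with mean $\lambda$, then

$$(4.3)\qquad P(|N^{1/2}-\lambda^{1/2}|>x)\le2e^{-x^2}.$$

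Indeed, the usual exponent for either tail at $y$ is $y\log(y/\lambda)-y+\lambda$. This is at least $(y^{1/2}-\lambda^{1/2})^2$, because $\log v\ge2(1-v^{-1/2})$.

4.2. *Proof of Theorem 1(a).* Condition on $\mathcal G$. We use only the fact that $J$ is then uniform. That is also true when a fixed array is recombined at random, so both assertions will follow.

Let $g(u)$ be the proportion of neighbors $w$ of $u$ with $f(u,w)=0$. Then $u$ passes the screen with probability $h(u)=\{1-g(u)\}^R$. Put $\bar h=3^{-p}\sum_uh(u)$.

If $\bar h<e^{-t}$, then $J$ passes with probability less than $e^{-t}$, and we are done. So assume $\bar h\ge e^{-t}$. We ignore the screening of $J$, let the construction run without stopping, and bound the probabilities of the three events listed in (2.3).

*Step 1: the law of $U$.* Put $\pi(u)=3^{-p}h(u)/\bar h$. Let $b_k^*$ be the conditional distribution, under $\pi$, of the $k$th label given that the earlier labels are $U_1,\ldots,U_{k-1}$. Then $b_k$ is the empirical distribution of $Q$ independent draws from $b_k^*$.

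Given the past and $b_k$, the label $U_k$ has distribution $b_k$. At a heavy step this is the definition. At a light step $J_k$ is uniform and independent of the past, so $U_k=i$ with probability

$$\tfrac13\sum_{j\ne i}\{\tfrac12+b_k(i)-b_k(j)\}=b_k(i).$$

Averaging over $b_k$, we find that $U_k$ has conditional distribution $b_k^*$. By induction, $U$ has law $\pi$.

*Step 2: the number of completions.* Let $h_k(v)$ be the average of $h$ over completions of a string $v$ of $k-1$ labels. This string occurs with probability $3^{-(k-1)}h_k(v)/\bar h$, and step $k$ then needs $Q/h_k(v)$ completions on average. The expected total is therefore at most $pQ/\bar h\le pQe^t$. By Markov's inequality, the total exceeds $pQe^{2t}$ with probability at most $e^{-t}$.

*Step 3: the size of $S$.* Define $\omega_k^*$ and $S^*$ from $b_k^*$ as $\omega_k$ and $S$ were defined from $b_k$. Put $A_k=\sum_i\{b_k^*(i)/3\}^{1/2}$. Then

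$$1-A_k=\tfrac12\sum_i\{b_k^*(i)^{1/2}-3^{-1/2}\}^2\ge\tfrac14\{(\max b_k^*)^{1/2}-(\min b_k^*)^{1/2}\}^2\ge\tfrac18\omega_k^{*2}.$$

The product $\prod_k\{3b_k^*(U_k)\}^{-1/2}A_k^{-1}$ has mean 1, and $\prod_k3b_k^*(U_k)=h(U)/\bar h\le e^t$. Hence $E\exp(S^*/8)\le e^{t/2}$, and so $P(S^*>12t)\le e^{-t}$.

By Hoeffding's [11] inequality, $|b_k(i)-b_k^*(i)|\le\frac12p^{-1/2}$ for all $k$ and $i$, except with probability at most $6pe^{-Q/(2p)}\le e^{-t}$. On that event $\omega_k\le\omega_k^*+p^{-1/2}$, and so $S\le2S^*+2$. Therefore $P(S>26t)\le2e^{-t}$.

*Step 4: the answer given by $C$.* Let $P'$ be the law under which, at every step, $U_k$ is drawn from $b_k$ and $W_k$ is uniform on the other two labels. Under $P'$, $U$ has law $\pi$ and $W$ is a uniform neighbor of $U$. Since $g(1-g)^R\le R^{-1}$,

$$P'\{f(U,W)=0\}=\sum_u\pi(u)g(u)\le(R\bar h)^{-1}\le e^{-106t}.$$

At heavy steps $\psi_k=1$. At a light step, if $(U_k,W_k)=(i,l)$ and $j$ is the third label, then

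$$\psi_k=\frac{\frac13\{\frac12+b_k(i)-b_k(j)\}}{\frac12b_k(i)}=1+\frac{b_k(l)-b_k(j)}{3b_k(i)}.$$

Here $b_k(i)\ge(1-2\omega_k)/3\ge\frac16$, so $|\psi_k-1|\le2\omega_k$. Conditionally, therefore, $E_P\psi_k=E_{P'}\psi_k^2\le1+4\omega_k^2$. Lemma 1, with $c=4$, gives

$$P\{f(U,W)=0,\ S\le26t\}\le e^{52t}e^{-53t}=e^{-t}.$$

The bounds in Steps 2–4 sum to $4e^{-t}$. □

4.3. *Proof of Theorem 1(b) and (c).* Let $Z$ be from $X$, and put

$$e_1=P\{f(J,I)=0\mid\mathcal G\},\qquad e_2=P\{f(I,J)=1\mid\mathcal G\}.$$

The runs $(J,I)$ and $(I,J)$ ask $C$ to classify $Y_{n+1}$ and $Z$, respectively, using its ordinary training sample. Hence $Ee_1$ and $Ee_2$ are at most $\operatorname{err}(C)$. By (4.1), $J$ fails the screen with probability at most $R\operatorname{err}(C)$.

If the limit on completions is exceeded, continue the construction with every remaining $b_k$ uniform. Failure to reject implies that either $J$ fails the screen, or

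$$(4.4)\qquad f(U,W)=1\quad\text{and}\quad S\le26t.$$

For (b), note that except with probability $2\eta$, all the ratios $(dF_k/dG_k)\{V_k(i)\}$ lie in $[L^{-1},L]$. This event belongs to $\mathcal G$. On it, (4.2) gives $\nu_k(i)\ge(1+2L^2)^{-1}\ge e^{-\Lambda}$.

Condition on $\mathcal G$. Let $P'$ be the law under which, at every step, $W_k$ is drawn from $\nu_k$ and $U_k$ is uniform on the other two labels. By (4.1), $P'\{f(U,W)=1\}=e_2$.

At a light step, $\psi_k=1+2\{b_k(i)-b_k(j)\}$, where $i=U_k$ and $j$ is the third label. Its conditional mean under $P$ is at most $1+4\omega_k^2$. At a heavy step,

$$\psi_k=b_k(U_k)/\nu_k(W_k)\le e^\Lambda\le\exp(16\Lambda\omega_k^2).$$

By Lemma 1, with $c=16\Lambda$, the conditional probability of (4.4) is at most $e^{208\Lambda t}e_2^{1/2}$. Take expectations, use Jensen's inequality, and note that $R\le e^{208\Lambda t}$. This proves (b).

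For (c), put $U_k'=U_k$ at light steps. At heavy steps, draw $U_k'$ uniformly from the two labels other than $J_k$. Regard $(J_k,U_k,W_k,U_k')$ as the draw made at step $k$.

Let $P'$ differ from $P$ only in that, at light steps, $U_k$ is uniform on the two labels other than $J_k$. Then Lemma 1 applies with $c=4$, and under $P'$ the pair $(U',J)$ is distributed as $(I,J)$.

On the event (4.4) there are at most $416t$ heavy steps, and $(U,W)$ agrees with $(U',J)$ at all other steps. So (4.4) implies that the run $(U',J)$ can be made to err by altering at most $416t$ components. By Lemma 1 and Jensen's inequality, (4.4) has probability at most $e^{52t}\operatorname{err}_{416t}(C)^{1/2}$. Adding $R\operatorname{err}(C)\le2e^{107t}\operatorname{err}_{416t}(C)^{1/2}$ proves (c). □

4.4. *Proofs of Theorem 2 and Corollary 1.* Consider (a). If $Z$ is from $Y$, the error is at most $4Me^{-t}\le\varepsilon$. If $Z$ is from $X$, apply Theorem 1(b) to the accurate classifier. Since $e^t\le20M/\varepsilon$, the error is at most

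$$2\eta+2(\varepsilon/20M)^{2\Lambda}\le2\eta+\varepsilon.$$

For the corollary, take any $\delta>\max_i\mathcal E_{m,n}(\Theta_i)$, and choose $C_i$ to have error at most $\delta$ throughout $\Theta_i$. Apply (a) with $\varepsilon=20M\delta^{1/(420\Lambda)}$, there being nothing to prove if this is at least 1. Then let $\delta$ decrease to the maximum.

For (b), suppose $Z$ is from $Y$; the other case is symmetric. For any $a>0$,

$$P(P_Y\le a)\le\sum_i\ \sum_{t:\,e^{-t}\le1.1aq_i}4e^{-t}\le7a.$$

Take $a=\varepsilon/7$. For the accurate classifier $C_i$, put $t=\lceil\log\{1/(aq_i)\}\rceil$, so that $e^t\le20/(\varepsilon q_i)$. Theorem 1(b), with the populations interchanged, gives $P(P_X>a)\le2\eta+\varepsilon$. An error requires either $P_Y\le a$ or $P_X>a$. □

4.5. *Proof of Theorem 3(a).* Work in the independent model, with $Z$ from $X$. Let $C$ be a $K$-level classifier with error at most $\delta$ under every ordering. Replace each data value by the interval containing it. The $K^d$ products of these intervals are boxes, which we call *cells*.

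The coarsened marginals satisfy (3.2) with $2L$ and $3\eta$ in place of $L$ and $\eta$. To see this, let $E_k$ be the exceptional set in (3.2), and let $H$ be an interval with $F_k(H)>2LG_k(H)$. Then $F_k(H\setminus E_k)<\frac12F_k(H)$, whence $(F_k+G_k)(H)\le3F_k(H\cap E_k)$. The opposite case is symmetric. The new value of $\Lambda$ is at most $3\Lambda$.

Order the components uniformly at random, and then apply the test based on $(C,t)$. Let $\phi$ be the rejection probability, given the coarsened data. It depends only on the cell counts. By Theorem 1(b),

$$(4.5)\qquad E(1-\phi)\le6\eta+2e^{624\Lambda t}\delta^{1/2}.$$

Let $q$ be the proportion of recombinations that have the same cell counts as the data. By the second assertion of Theorem 1(a),

$$(4.6)\qquad q\phi\le4e^{-t}.$$

We now bound $q$ from below. Group the cells into classes $O$, whose members differ only by a permutation of their last three sides. The function $\lambda$ is symmetric in the two sides that correspond to $Y_n$ and $Y_{n+1}$. Up to that symmetry, any two members of a class are equal or are related by the exchange $B\mapsto B'$. So their values of $\lambda^{1/2}$ differ by at most $\Delta$.

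Put $x^2=\log(4K^d)$. By (4.3), with probability at least $\frac12$, every cell satisfies $|N(B)^{1/2}-\lambda(B)^{1/2}|\le x$. Suppose this event occurs, and let $\bar N_O$ be the average count in class $O$. For $B\in O$ we have $|N(B)^{1/2}-\bar N_O^{1/2}|\le\Delta+2x$ and $N(B)\le6\bar N_O$. Hence, if $\bar N_O>0$,

$$\{N(B)-\bar N_O\}^2/\bar N_O\le(\sqrt6+1)^2(\Delta+2x)^2\le12(\Delta+2x)^2.$$

Under random recombination, the counts in different classes are independent multinomials with equal cell probabilities. A multinomial with $N$ trials and $j$ cells takes a given value with probability at least $(N+1)^{-j}$ times $\exp(-N\,\mathrm{KL})$, where KL is the Kullback–Leibler divergence of the given proportions from the cell probabilities. This is the standard bound from the method of types. Since KL is at most the chi-squared divergence,

$$q\ge e^{-\sigma},\qquad\sigma=K^d\{\log(p+1)+12(\Delta+2x)^2\}.$$

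Take $t=\lceil\sigma+\log8\rceil$. By (4.6), $\phi\le\frac12$ with probability at least $\frac12$, and so $E(1-\phi)\ge\frac14$. Since $6\eta\le\frac18$, (4.5) gives

$$\log(1/\delta)\le1248\Lambda t+2\log16.$$

As $K\le p$, this proves (3.3).

For the second assertion, use Theorem 1(c) in place of (4.5). If $j\ge416t$, we obtain $\frac14\le3e^{107t-j/2}\le3e^{-101t}$, which is false. Hence $j<416t$. □

4.6. *Proof of Theorem 3(b).* We show that, whichever population $Z$ is from,

$$(4.7)\qquad\sup_B|N(B)^{1/2}-\{EN(B)\}^{1/2}|=O_p\{(\ell_p\log p)^{1/2}\}=o_p(z_p).$$

This suffices. If $Z$ is from $Y$, then $EN(B)=EN(B')$, so $T=o_p(z_p)$. If $Z$ is from $X$, then $T\ge\Delta-o_p(z_p)$.

The measure $\sum_k(F_k+G_k)$ has mass $2p$. Its quantiles divide the line into at most $4p$ pieces, each of which is either a point or an open interval of mass at most 1. Call a box *regular* if each side is a union of consecutive pieces, possibly empty. There are at most $(4p)^{2d}$ regular boxes. Every box lies between two regular boxes whose expected counts differ by at most $2d$. It is therefore enough to prove (4.7) for regular boxes.

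Split the indices into residue classes modulo $\ell_p$, and let $N_j(B)$ be the count from class $j$. Suppose that class has $p_j$ members. By the definition of $\gamma$ and the triangle inequality, the joint law of its $D_k$ is within $dp_j\gamma(\ell_p)$, in total variation, of the product of their laws.

Apply (4.3) with $x^2=(2d+2)\log4p$. Except with probability at most $2\ell_p(4p)^{-2}+dp\gamma(\ell_p)\to0$, we have

$$|N_j(B)^{1/2}-\{EN_j(B)\}^{1/2}|\le x$$

for every class and every regular box. The triangle inequality in $\mathbb R^{\ell_p}$ then bounds $|N(B)^{1/2}-\{EN(B)\}^{1/2}|$ by $\ell_p^{1/2}x$. This proves (4.7). The last assertion of the theorem follows from (3.3), since $\log p=o(z_p^2)$. □

4.7. *Proof of Theorem 4.* For the lower bounds, let $P_0$ be the law under which no data value is shifted. Suppose that $j$ of the observed vectors carry the shift, on a uniformly chosen set of $s$ positions.

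The likelihood ratio of one shifted value is at most $e^{a_p}\le p^r$, so its second moment under $P_0$ is at most $p^r$. Let $H$ be the size of the intersection of two independent sets of positions. The second moment of the full likelihood ratio is at most

$$Ep^{jrH}\le(1+sp^{jr-1})^s\le\exp(s^2p^{jr-1}).$$

The first inequality holds because a convex function has no larger mean for sampling without replacement than with replacement ([11], Theorem 4). If $jr<2\beta-1$, the bound converges to 1. The law of the data is then within $o(1)$ of $P_0$ in total variation.

In $\Theta_r^+$ we have $j=n$ or $n+1$, according as $Z$ is from $X$ or $Y$. This gives the lower bound in (a). For (b), compare $\Theta_r^+$, with $Z$ from $X$ and $j=n$, against $\Theta_{r'}^-$, with $Z$ from $Y$ and $j=m$. In each comparison the two errors sum to at least $1-o(1)$, while a coin toss has error $\frac12$.

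For the upper bound in (a), put $j=n+1$. Count the components in which $Y_1,\ldots,Y_n$ and $Z$ all exceed $a_p$. The mean count is

$$(p-s)p^{-jr}+s2^{-j}\quad\text{if $Z$ is from $Y$},\qquad(p-s)p^{-jr}+s2^{-n}p^{-r}\quad\text{if $Z$ is from $X$}.$$

Assign $Z$ to $Y$ when the count exceeds $p^{1-jr}+s2^{-j-1}$. By (4.3), both errors are at most $2\exp\{-c's^2/(p^{1-jr}+s)\}$ for some $c'>0$ and all large $p$. This is at most $\exp(-p^c)$ if $jr>2\beta-1$. The class $\Theta_r^-$ is treated symmetrically.

If $nr>2\beta-1$, the same count, applied to $Y_1,\ldots,Y_n$ alone with $j=n$, distinguishes $\Theta_r^+$ from $\Theta_{r'}^-$ with vanishing error. We may then use the appropriate classifier from (a). This completes the proof of (b). □

4.8. *Proof of Theorem 5.* Put $M=2^{sD+2}$, which is at most $\delta^{-21D/\Lambda}$. Take $p=Ms$, and divide the components into $M$ blocks of size $s$. In model $i$, the components in block $i$ are Bernoulli, with success probability $1/(1+L)$ for $X$ and $L/(1+L)$ for $Y$. All other components are fair coin tosses.

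A majority vote on block $i$ of $Z$ has error at most

$$\{2L^{1/2}/(1+L)\}^s\le L^{-s/4}\le\delta,$$

since $L\ge16$ implies $\Lambda\le2.4\log L$.

Fix the origin of $Z$. Relative to fair coin tossing, the $M$ likelihood ratios are independent, have mean 1, and are at most $2^{sD}$. Their average therefore has variance at most $2^{sD}/M=\frac14$. So the uniform mixture of the models is within $\frac14$ of fair coin tossing in total variation. The two mixtures, one for each origin of $Z$, are within $\frac12$ of each other, and some error rate is at least $\frac14$.

Finally, compare model $i$, with $Z$ from $X$, against model $i'\ne i$, with $Z$ from $Y$. Outside blocks $i$ and $i'$ the two laws agree. Consider the configuration in which each of these blocks shows its most likely pattern under its own model. It has probability at least $4^{-sD}\ge\delta^{14D/\Lambda}$ under both laws, and the two errors sum to at least this amount. □
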